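# How Large Can the Factor Zoo Be? Minimax Estimation of Gaussian Factor Loadings under Unknown Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Li, Lu and Song estimate the loadings of a latent factor model from $T$ independent observations on $N$ series and $p$ factor proxies. Their error bound contains the term $p^2/(N^2T^2)$, and they leave dependent data open. We find the minimax risk, up to constants, in Gaussian models with a fixed number of strong factors, well-conditioned informative proxies, and serial covariances that are $\ell_q$-summable in an unknown pattern, $1\le q\le2$. For fixed $N$, uniformly consistent estimation is possible if and only if $p=o(T^{2/q})$. At $q=2$ and $p\le T$, no estimator can remove the term $p^2/(N^2T^2)$, even if the proxies explain the factors exactly. The estimator of Wan et al. is then minimax. For $q<2$, weighting pairs of dates by the sine of the inner product of their proxies does better, and we prove a lower bound that matches it, logarithmic factor included. The cost of dependence disappears if the data are stationary.

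## 1 Introduction

In an approximate factor model, an $N$-dimensional outcome is generated by $K$ latent factors,
$$y_t=Af_t+\epsilon_t,\qquad t=1,\dots,T,\qquad A'A=NK^{-1}I. \tag{1}$$
If the covariance of $\epsilon_t$ is unknown, the outcomes alone identify the column space of $A$ only as $N\to\infty$. Fan, Ke and Liao (2021) observed that covariates correlated with the factors identify it at every $N$. Wan, Li, Lu and Song (2022) allow a growing number $p$ of such *proxies*,
$$f_t=B'x_t+u_t, \tag{2}$$
and estimate $A$ by a ridge-penalized reduced rank regression, which they call FMSP. For fixed $K$, a correctly specified (2) and $p=o(T)$, their bound on the squared error has order
$$\frac1T+\frac{p^2}{N^2T^2}, \tag{3}$$
plus terms that vanish with $u_t$.

Their proof needs independent dates. They report serial dependence in their own data and leave its theory for later work. With $p$ fixed, weak dependence changes only constants. With many proxies, however, a correlation $\rho$ between dates $s$ and $t$ moves $x_s'x_t$ by about $p\rho$, against noise of size $\sqrt p$. Correlations too small to be located can therefore imitate explanatory power. We quantify this effect exactly, and so determine when (3) can be improved and by how much.

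### 1.1 Related literature

Proxies act as instruments, and the second term of (3) is a many-instrument bias (Bekker, 1994). For independent data it is removed by the jackknife (Angrist, Imbens and Krueger, 1999). What remains is a variance of order $p/T^2$, whose analogues are known to be unavoidable for instrumental variables (Mikusheva and Sun, 2022) and singular subspaces (Cai and Zhang, 2018). We claim no novelty for that term or for $1/T$, and prove them for completeness.

The closest work on dependent data is the cluster jackknife of Ligtenberg (2023), which deletes the dependent pairs. It requires those pairs to be known, and the accompanying impossibility theorem takes the error covariance as known. In our problem the difficulty comes from not knowing the pairs. For factor models without proxies, Lyu and Yuan (2025) weight pairs of dates to reduce the bias of principal components. Liu (2026) gives a minimax theorem for quantile factor models in which weak dependence costs only a constant.

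We borrow two ideas from sequence models. Characteristic functions gain logarithmic factors against sparse shifts of a Gaussian mean (Cai and Jin, 2010; Kotekal and Gao, 2024). Moment matching gives lower bounds for non-smooth problems (Lepski, Nemirovski and Spokoiny, 1999). Those arguments use independent coordinates, whereas the $T^2$ inner products $x_s'x_t$ are functions of only $Tp$ variables.

### 1.2 Contributions

Our main contribution is a lower bound, sharp up to constants, for the Gaussian models defined in Section 3.1. Its proof uses a compound Poisson prior on the serial covariances to cancel the information in the proxies. To our knowledge, it is the first minimax result for the many-proxy bias under an unknown pattern of dependence.

On the methodological side, we introduce a sine-weighted estimator which, combined with FMSP, attains the bound. We also extend the guarantee for FMSP to these dependent models, with no restriction on $p/T$ and no requirement that $u_t$ vanish.

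Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_A$ for the projector onto the columns of $A$. The matrices $Y,F,X,\mathcal E$ have rows $y_t',f_t',x_t',\epsilon_t'$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$ and the constant $M$ below.

## 2 Methodology

All the estimators we study consist of two steps.

1. Build a symmetric $T\times T$ matrix $W$ from the proxies.
2. Let $\hat A$ be $\sqrt{N/K}$ times the eigenvectors of $Y'WY$ for its $K$ largest eigenvalues.

By Proposition 2 of Wan et al., FMSP with penalty $\lambda$ corresponds to
$$W=XX'(XX'+\lambda N^{-1}I)^{-1}. \tag{4}$$

In general the noise biases $Y'WY$ by $\sum_{s,t}W_{st}\,\mathbb E\epsilon_s\epsilon_t'$. Setting the diagonal of $W$ to zero removes this bias for independent dates. To limit the contribution of every other pair, we propose
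$$W_{st}=\sin(\tau x_s'x_t)\quad(s\ne t),\qquad W_{tt}=0. \tag{5}$$
A higher frequency $\tau$ lowers the cap on each pair relative to the signal, but increases the variance. For a dependence exponent $q\in[1,2]$, define
$$r=\frac{p}{T^{2/q}},\qquad \ell=\log\Big(e+\frac{p^{q-1}}{N^2}\Big),\qquad \delta_q=1\wedge\Big(r+\frac{r^{q/2}}{\ell^{\,1-q/2}}\Big). \tag{6}$$
We take $\tau=\omega/\sqrt p$, where $\omega^2=c_0(\ell\wedge r^{-1})$ and $c_0=c_0(K,M)$ is small.

## 3 Asymptotic Properties

### 3.1 Assumptions

Fix $K\ge1$ and $M\ge5$. Let $N>K$, $p\ge K$, $T\ge3$ and $q\in[1,2]$. Write $w_t=(x_t',f_t')'$.

**Assumption 1 (Distributions).** The sequences $\{w_t\}$ and $\{\epsilon_t\}$ are centered Gaussian and independent of each other. The covariance matrices of $(w_1,\dots,w_T)$ and of $(\epsilon_1,\dots,\epsilon_T)$ have operator norm at most $M$.

**Assumption 2 (Signal strength).** There is a covariance matrix $\Sigma_w$ with $\|\mathbb Ew_tw_t'-\Sigma_w\|\le1/\log T$ for all $t$. Its $(x,x)$ block $\Sigma$ and its $(x,f)$ block $\Lambda$ have smallest singular values at least $1/M$.

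This covers identically distributed observations and allows a slight drift in their covariance.

**Assumption 3 (Weak dependence).** With $\rho_{st}=\|\mathbb Ew_sw_t'\|$ and $\rho^\epsilon_{st}=\|\mathbb E\epsilon_s\epsilon_t'\|$,
$$\max_t\sum_{s\ne t}\rho_{st}^{\,q}\le M,\qquad \max_t\sum_{s\ne t}(\rho^\epsilon_{st})^q\le M.$$

The case $q=1$ is an absolute summability condition of the kind used by Bai and Ng (2002). For separable covariances, the case $q=2$ already follows from Assumption 1, up to the value of $M$. Stationarity is not assumed.

Let $\mathcal P_q$ be the class of models (1) satisfying Assumptions 1–3. For estimators normalized by $\hat A'\hat A=NK^{-1}I$, define
$$d(\hat A,A)=\min_H\frac1N\|\hat A-AH\|_F^2=\frac{\|P_{\hat A}-P_A\|_F^2}{2K},\qquad \mathcal R(\mathcal P)=\inf_{\hat A}\sup_{\mathcal P}\mathbb E\,d(\hat A,A).$$

### 3.2 Rates of convergence

**Theorem 1 (Loadings).** *Under Assumptions 1–3,*
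$$\mathcal R(\mathcal P_q)\asymp\frac1T+\Big(\frac p{T^2}\wedge\frac1{N^2}\Big)+\frac{\delta_q^2}{N^2}. \tag{7}$$
*The lower bound also holds on the subclass with identically distributed observations. For a constant $r_0(K,M)>0$, the rate is attained by (5) if $r\le r_0$ and $p\le T^2/N^2$. Otherwise it is attained by (4) with any $0<\lambda\le NT$.*

Let $\mathcal P_q^0\subset\mathcal P_q$ consist of the models with sufficient proxies, meaning that $u_t=0$ in (2).

**Theorem 2 (Sufficient proxies and FMSP).**

(i) *We have $\mathcal R(\mathcal P_q^0)\gtrsim T^{-1}+(1\wedge r)^2/N^2$.*

(ii) *Under Assumptions 1 and 2 alone, FMSP with any $0<\lambda\le NT$ has risk $O\big(T^{-1}+(p\wedge T)^2/(NT)^2\big)$.*

*Consequently FMSP is minimax up to constants on both $\mathcal P_2$ and $\mathcal P_2^0$, and*
$$\mathcal R(\mathcal P_2^0)\asymp\mathcal R(\mathcal P_2)\asymp\frac1T+\frac{(p\wedge T)^2}{N^2T^2}.$$

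### 3.3 Discussions on the convergence rates

The last term of (7) is the cost of unknown dependence. It satisfies
$$1\wedge r\ \le\ \delta_q\ \le\ 1\wedge 2r^{q/2},\qquad r^{q/2}=p^{q/2}/T. \tag{8}$$
So for fixed $N$, the loadings can be estimated consistently over $\mathcal P_q$ exactly when $p=o(T^{2/q})$. By Theorem 2(i), the threshold is the same on $\mathcal P_q^0$. Above it, for any $N$, the risk has order $T^{-1}+N^{-2}$, a rate that principal components attain without proxies.

At $q=2$ and $p\le T$, the minimax rate is exactly (3). At $q=1$, the last term of (7) is absorbed by the second.

Between these cases, fix $N$ and $q\in(1,2)$, and let $p\asymp T^a$ with $1/q<a<2/q$. Then
$$\mathcal R(\mathcal P_q)\asymp\frac{p^q}{T^2(\log T)^{2-q}}.$$
In this range the factor $p^2$ in (3) can be lowered to $p^q/(\log T)^{2-q}$, and no further.

### 3.4 Extension to stationary data

Stationarity tells us which pairs of dates share a covariance, and this is enough to remove the bias. Let $\Pi$ subtract from each entry of a matrix the mean of the diagonal on which it lies. Let $\mathcal P_q^{\rm st}\subset\mathcal P_q$ be the models in which both sequences are stationary.

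**Theorem 3 (Stationary data).** *For every $q\in[1,2]$,*
$$\mathcal R(\mathcal P_q^{\rm st})\asymp\frac1T+\Big(\frac p{T^2}\wedge\frac1{N^2}\Big).$$
*The rate is attained by $W=\Pi(XX')$ if $p\le T^2/N^2$, and by (4) otherwise.*

## 4 Discussion

In the Gaussian models studied here, the term $p^2/(N^2T^2)$ can be removed under stationarity, and in particular under independence. It is unavoidable for $p\le T$ when the dependence is square-summable and otherwise unknown. Theorem 1 gives the transition between these cases.

Our results concern loadings, and they do not cover weak factors, growing $K$, strongly collinear proxies or non-Gaussian data. The frequency in (5) is tuned using $q$ and $M$. For sufficient proxies we obtain the exact rate at $q=2$ and the consistency threshold for every $q$, but not the exact rate for $q<2$. That lower bound uses the drift allowed in Assumption 2, at size $O(\sqrt{\log T/T})$.

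## Appendix A. Proof of Theorems in Section 3

The loss is bounded, and Section A.5 proves the lower bound $1/T$ for all $T$. Elsewhere we may therefore assume that $T$ exceeds a constant $T_0(K,M)$.

### A.1 Some technical results

Let $G$ be a smooth vector-valued function of a Gaussian vector whose covariance is at most $MI$. The Gaussian Poincaré inequality gives
$$\mathbb E\|G-\mathbb EG\|^k\lesssim\mathbb E\|\nabla G\|_F^k,\qquad k=2,4. \tag{9}$$
The case $k=4$ follows by applying the case $k=2$ to $\|G-\mathbb EG\|^2$.

We also use Corollary 3.12 of Bandeira and van Handel (2016). Let $\Gamma$ be a symmetric $T\times T$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $b$. If the variances in each row sum to at most $s^2$, then
$$\mathbb P(\|\Gamma\|\ge3s+z)\le T\exp\{-z^2/(Cb^2)\}. \tag{10}$$

The following lemmas are proved in Appendix B.

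**Lemma 1.** *Under Assumption 1, let $W=W(X)$ be symmetric and let $g,v>0$. Suppose that*

(a) *$F'WF\succeq cgI$, for a constant $c>0$, outside an event of probability $O(v)$;*

(b) *$\mathbb E\|WF\|_F^2\lesssim g^2v$;*

(c) *$\mathbb E\|\mathcal E'W\mathcal E\|^2\lesssim N^2g^2v$.*

*Then the estimator built from $W$ has risk $O(v)$.*

Throughout, $\zeta=F\beta$ for a unit vector $\beta\in\mathbb R^K$. In the next two lemmas, Assumptions 1–3 hold, $\omega^2=\tau^2p\le\sqrt p\wedge\log T$, and $D=\exp(-\tau^2\operatorname{tr}\Sigma^2/2)$.

**Lemma 2.** *For $s\ne t$, we can write $\psi_{st}:=\mathbb Ee^{i\tau x_s'x_t}=|\psi_{st}|e^{i\vartheta_{st}}$ with*
$$|\vartheta_{st}|\lesssim\tau p\rho_{st},\qquad \big|\log(|\psi_{st}|/D)\big|\lesssim1+\omega^2\rho_{st}^2.$$
*Moreover,*
$$\mathbb E\zeta_s\zeta_te^{i\tau x_s'x_t}=\psi_{st}\Big[\mathbb E\zeta_s\zeta_t+i\tau\|\Lambda\beta\|^2+\tau\,O\big(\rho_{st}^2+\tau+1/\log T\big)\Big].$$

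**Lemma 3.** *The vector $G_t=\sum_{s\ne t}\zeta_s\cos(\tau x_s'x_t)x_s$ satisfies $(\mathbb E\|G_t\|^4)^{1/2}\lesssim D^2T^2+(1+\omega^2)Tp$.*

For a power series $Q(\xi)=\sum_\gamma Q_\gamma\xi^\gamma$, put $\|Q\|_*^2=\sum_\gamma2^{|\gamma|}\gamma!\,Q_\gamma^2$. This norm is multiplicative over series in disjoint sets of variables. Series with no common monomial are orthogonal. We use the same norm for the differential operator $Q(\partial)$.

**Lemma 4.**

(i) *If $\phi$ is a centered Gaussian density with covariance at least $I/2$, then $\|Q(\partial)\phi\|_{L^1}\le\|Q\|_*$.*

(ii) *For $U=\xi'\eta$ with $\xi,\eta\in\mathbb R^p$, we have $\|U^m\|_*^2=4^mm!\,p(p+1)\cdots(p+m-1)$. Hence $\|e^{zU}\|_*^2=(1-4z^2)^{-p}$ for $|z|<1/2$.*

(iii) *We have $\|\prod_{k\le m}\xi'B_k\eta\|_*\le2^mm!\prod_k\|B_k\|_{\rm nuc}$, where $\|\cdot\|_{\rm nuc}$ is the nuclear norm.*

**Lemma 5.** *There is an odd real sequence $(\kappa_j)_{j\in\mathbb Z}$ with $\sum_j|\kappa_j|(1+j^2)<\infty$ and the following property. For every integer $L\ge1$, the points $z_j=L\sin(\pi j/(2L))$ satisfy $\sum_j\kappa_jz_j^m=\mathbf 1\{m=1\}$ for $0\le m\le L$.*

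### A.2 Proof of Theorem 2(ii)

The matrix (4) satisfies $0\preceq W\preceq I$ and $\operatorname{tr}W\le p\wedge T$. We apply Lemma 1 with $g=T$ and $v=T^{-1}+(p\wedge T)^2/(NT)^2$.

Let the columns of $Q$ be an orthonormal basis for the column space of $\Lambda$, and put $X_Q=XQ$. Since $XX'\succeq X_QX_Q'$, operator monotonicity gives
$$W\succeq X_Q(X_Q'X_Q+\lambda N^{-1}I)^{-1}X_Q'.$$
By (9), the entries of $X_Q'X_Q/T$ and $X_Q'F/T$ have variance $O(1/T)$. The first matrix has bounded mean, and the second has mean $Q'\Lambda+O(1/\log T)$. Chebyshev's inequality gives (a).

Condition (b) follows from $\|W\|\le1$. Given $X$, the mean of $\mathcal E'W\mathcal E$ has norm at most $M\operatorname{tr}W$, and each entry has variance $O(\|W\|_F^2)=O(T)$. This gives (c). ∎

### A.3 Proof of the upper bound in Theorem 1

If $r>r_0$ or $p>T^2/N^2$, then (7) has order $T^{-1}+N^{-2}$, and Theorem 2(ii) applies.

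Suppose $r\le r_0\le1$. Then $p\le T^2$ and $c_0\le\omega^2\le c_0\ell$. For small $c_0$, Lemmas 2 and 3 apply, $\tau^2\le2c_0$, and $D^{-2}\le e^{\ell/2}$. Put
$$g=D\tau T^2,\qquad \eta_1=\omega^{q-2}r^{q/2},\qquad \eta_2=\frac{\sqrt{\ell p}}{DT},\qquad v_0=\frac1T+\eta_2^2 .$$
The choice of $\omega$ and the inequality $\ell e^{\ell/2}\lesssim e^\ell/\ell$ give
$$\eta_1\le c_0^{-1/2}\delta_q,\qquad \eta_2^2\lesssim\frac p{T^2}+\frac{r^q}{N^2\ell^{2-q}}\le\frac p{T^2}+\frac{\delta_q^2}{N^2}. \tag{11}$$
It therefore suffices to verify Lemma 1 with $v=v_0+\eta_1^2/N^2$. In Parts 1 and 2, the implied constants do not depend on $c_0$.

**Part 1: bias.** Call a pair *close* if $\rho_{st}>1/\omega$. There are at most $MT\omega^q$ close pairs, and $T\omega^q\le g\eta_2$. For all other pairs, Lemma 2 gives $|\psi_{st}|\asymp D$ and
$$|\mathbb EW_{st}|\lesssim D(1\wedge\tau p\rho_{st})\le D(\tau p\rho_{st})^{q-1}.$$
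By Hölder's inequality and Assumption 3,
$$\sum_{s\ne t}(\rho_{st}+\rho^\epsilon_{st})|\mathbb EW_{st}|\lesssim DT(\tau p)^{q-1}+g\eta_2=g(\eta_1+\eta_2). \tag{12}$$
In particular, $\|\mathbb E\,\mathcal E'W\mathcal E\|\lesssim g(\eta_1+\eta_2)$.

**Part 2: signal.** If $\rho_{st}\le c/(\tau p)$ for a small constant $c$, then the pair is not close and $\operatorname{Re}\psi_{st}\gtrsim D$. In each row, the number of pairs that fail this condition is
$$O\big((\tau p)^q\big)=O\big(T(\omega^2r)^{q/2}\big)=O(\sqrt{c_0}\,T).$$
Take imaginary parts in the last formula of Lemma 2 and sum over the pairs that are not close. Each close pair contributes $O(1)$ to $\mathbb E\zeta'W\zeta$. Using (12) and $\sum_s\rho_{st}^2\lesssim1$, we obtain
$$g^{-1}\mathbb E\zeta'W\zeta\ge c-C\big(\sqrt{c_0}+1/\log T+\eta_1+\eta_2\big).$$
Choose $c_0$ small, then $r_0$ small and $T_0$ large. By (8) and (11), $\mathbb EF'WF\succeq(c/2)gI$.

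**Part 3: fluctuations.** The variable $(W\zeta)_t$ is odd in the sequence $\{w_s\}$, so its mean is zero. Its gradients with respect to $\zeta_s$, $x_s$ and $x_t$ are $W_{st}$, $\tau\zeta_s\cos(\tau x_s'x_t)x_t$ and $\tau G_t$. By (9), Lemma 3 and $\tau^2p\ge c_0$,
$$\mathbb E\|W\zeta\|^2\lesssim T^2+\tau^2T^2p+\tau^2\sum_t\mathbb E\|G_t\|^2\lesssim g^2v_0 .$$
This is (b). In the same way,
$$\operatorname{Var}(\zeta'W\zeta)\lesssim\mathbb E\|W\zeta\|^2+\tau^2\sum_t\mathbb E\zeta_t^2\|G_t\|^2\lesssim g^2v_0 .$$
Polarization, Chebyshev's inequality and Part 2 give (a).

Finally, apply (9) to an entry of $\mathcal E'W\mathcal E$ as a function of $(\mathcal E,X)$. The squared gradient in $\mathcal E$ has mean $O(\mathbb E\|W\|_F^2)=O(T^2)$. The gradient in $x_t$ is a sum of two terms of the form
$$\tau\epsilon_{it}\sum_{s\ne t}\epsilon_{js}\cos(\tau x_s'x_t)x_s .$$
Given $X$, the sum is Gaussian with second moment at most $M\|X\|_F^2$. Each entry thus has variance $O(T^2+\tau^2T^2p)=O(g^2v_0)$. Together with Part 1, this gives (c). ∎

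### A.4 Proof of the upper bound in Theorem 3

We apply Lemma 1 to $W=\Pi(XX')$ with $g=T^2$ and $v=(T+p)/T^2$. Theorem 2(ii) covers the case $p>T^2/N^2$.

The map $\Pi$ is the orthogonal projection onto the complement of the Toeplitz matrices. Stationarity therefore gives $\mathbb EW=0$ and $\mathbb E(\mathcal E'W\mathcal E\mid X)=0$. Also,
$$\mathbb E\|W\|_F^2\le\sum_{s,t}\operatorname{Var}(x_s'x_t)\lesssim T^2p.$$
Condition (c) follows from (9), applied given $X$.

For vectors $a$ and $b$, the gradient of $a'Wb=\langle\Pi(ab'),XX'\rangle$ in $X$ has norm at most $2\|a\|\|b\|\|X\|$. Comparison with a matrix of independent $N(0,M)$ entries gives $\mathbb E\|X\|^4\lesssim(T+p)^2$. Since $W\zeta$ has mean zero by symmetry, (9) yields
$$\mathbb E\|W\zeta\|^2+\operatorname{Var}(\zeta'W\zeta)\lesssim T^2(T+p).$$

It remains to bound the mean. Put $c_{st}=\mathbb E\zeta_sx_t$, so that $\sum_{s,t}\|c_{st}\|^2\lesssim T$. Wick's formula gives $\operatorname{Cov}(\zeta_s\zeta_t,x_j'x_k)=c_{sj}'c_{tk}+c_{sk}'c_{tj}$. By Cauchy–Schwarz, the sum of these covariances over $s-t=j-k=h$ is $O(T)$ for each $h$. Since $\mathbb EW=0$,
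$$\mathbb E\zeta'W\zeta=\Big\|\sum_tc_{tt}\Big\|^2+O(T)+\sum_{|h|<T}\frac{O(T)}{T-|h|}\gtrsim T^2 .$$
Conditions (a) and (b) follow. ∎

### A.5 Proof of the lower bounds in Theorems 1 and 3

**Part 1: reduction.** Let each of $K-1$ factors equal its own i.i.d. standard normal proxy and load on its own series, with independent standard normal noise. This leaves one factor, $n+1$ series with $n=N-K$, and $p-K+1$ proxies. Replacing $p$ by $p-K+1$ changes the rates by a bounded factor, so we continue to write $p$.

Let $\theta=N/K\asymp n$, and let $e_0,\dots,e_n$ be the coordinate vectors. For $n\alpha^2\le\theta/2$ and $\sigma\in[-1,1]^n$, set
$$a=a_\sigma=\sqrt{\theta-n\alpha^2}\,e_0+\alpha\sum_{i=1}^n\sigma_ie_i,\qquad \delta=\alpha\sqrt{n\theta}\asymp\alpha N .$$

Suppose that for each $\sigma\in\{\pm1\}^n$ we have a mixture $\pi_\sigma$ of data densities from the class, all with loading $a_\sigma$, of total mass in $[0.9,1]$. Suppose also that $\|\pi_\sigma-\pi_{\sigma'}\|_{L^1}\le1$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then $\int\pi_\sigma\wedge\pi_{\sigma'}\ge0.4$. Entry $(0,i)$ of $P_A$ has sign $\sigma_i$ and size of order $\alpha/\sqrt\theta$. Assouad's argument gives
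$$\mathcal R\gtrsim n\alpha^2/\theta\asymp\alpha^2. \tag{13}$$

First take i.i.d. standard normal proxies and noise, with $f_t=x_{1t}$ and $\alpha=c/\sqrt T$. Neighbors have Kullback–Leibler divergence $2c^2$. So $\mathcal R\gtrsim1/T$ in every class considered.

If $p<\sqrt T$, this term dominates the others by (8). From now on $p\ge\sqrt T$, so $p$ is large. For a small constant $c$, we treat two cases:
$$\text{(I)}\quad\alpha=c\Big(\frac{\sqrt p}T\wedge\frac1N\Big);\qquad\qquad\text{(II)}\quad\delta=c\,\delta_q .$$

**Part 2: the models.** Let $B_\sigma=(aa'-\theta e_0e_0')/\delta$, which has rank at most 2 and norm at most 2. Take $b\in\mathbb R^p$ and symmetric $T\times T$ matrices $\Gamma,\Xi$ with zero diagonal. Let the $f_t$ be i.i.d. standard normal, and set
$$\mathbb Ex_sx_t'=(I+\Gamma)_{st}I_p,\qquad \mathbb Ex_sf_t=I_{st}\,b,\qquad \mathbb E\epsilon_s\epsilon_t'=I_{st}\,I_{n+1}-(\delta I+\Xi)_{st}B_\sigma .$$

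Let $\mathcal G$ be the event that $\Gamma$ and $\Xi$ have operator norms at most $1/20$ and rows of $\ell_q$ norm at most 1. Let $\mathcal G_0$ be the same event with both bounds halved. Suppose that $\mathcal G$ holds and $1/5\le\|b\|\le1/3$. Then for $\sigma\in\{\pm1\}^n$ the model belongs to $\mathcal P_q$, and its observations are identically distributed.

For every $\sigma\in[-1,1]^n$,
$$\mathbb Ex_sy_t'=I_{st}\,ba',\qquad \mathbb Ey_sy_t'=I_{st}(I_{n+1}+\theta e_0e_0')-\Xi_{st}B_\sigma . \tag{14}$$
Let $\phi$ be the density of $(X,Y)$. We compute all norms $\|\cdot\|_*$ after dividing coordinate 0 of each $y_t$ by $\sqrt{1+\theta}$. In these coordinates $a$ has length at most $1.01$, the norm of $B_\sigma$ does not increase, and the covariance of the data is at least $I/2$. So Lemma 4(i) applies.

**Part 3: the prior.** Draw $b\sim N(0,I_p/(16p))$. Let $\chi(b)\in[0,1]$ be a smooth cutoff with bounded gradient, equal to 1 for $0.22\le\|b\|\le0.3$ and supported in $1/5\le\|b\|\le1/3$. Define
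$$\pi_\sigma=\mathbb E[\chi(b)\mathbf 1_{\mathcal G}\,\phi].$$

In case (I), take $\Gamma=\Xi=0$, so that the observations are i.i.d. In case (II), put
$$L=\lceil\ell\rceil,\qquad \Delta^2=\frac{2-q+1/L}{900\,pL},\qquad \mu=\frac{\delta}{16p\Delta^2}.$$
For $s<t$ and $j\in\mathbb Z$, draw independent Poisson counts $n_{stj}$ with means $\mu|\kappa_j|$, and set
$$\Gamma_{st}=\Delta\sum_jn_{stj}z_j,\qquad \Xi_{st}=\Delta\sum_jn_{stj}\operatorname{sgn}\kappa_j .$$
We claim that
$$\mathbb P(\mathcal G_0^c)\le\exp(-p^{1/6}). \tag{15}$$

We prove this for $\Gamma$; the proof for $\Xi$ is the same. Each entry is a symmetric compound Poisson variable. Since $|z_j|\le L\wedge2|j|$, its jumps are at most $\Delta L\lesssim\sqrt{L/p}$ and its variance is $O(\delta/p)$. By (8), the variances in a row sum to $O(c)$.

We need two bounds on $\mathbb E|\Gamma_{st}|^q$. Jensen's inequality gives $O((\delta/p)^{q/2})$. Conditioning on the sizes of the jumps, and using $q\le2$, bounds it by the expected sum of their $q$-th powers, which is $O(\mu\Delta^q)$. Since $\Delta^{q-2}\lesssim(pL)^{1-q/2}$ uniformly in $q$,
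$$T\,\mathbb E|\Gamma_{st}|^q\lesssim\Big(\frac\delta r\Big)^{q/2}\wedge\frac{\delta\,\ell^{1-q/2}}{r^{q/2}}\lesssim\sqrt c .$$

Next, $p\Delta^2L^2\ge1/900$ implies $\mathbb E\exp\{\pm\Gamma_{st}/(\Delta L)\}\lesssim1$. Thus all entries are at most $p^{-1/4}$ in absolute value, outside an event of probability $O(T^2\exp(-p^{1/5}))$. Truncate the entries at this level. Apply (10) to the operator norm and Chernoff's inequality to each sum $\sum_s|\Gamma_{st}|^q$. For small $c$ this proves (15), because $T\le p^2$.

The mass of $\pi_\sigma$ therefore tends to 1. Also, since $\Delta L\to0$, adding one jump to a configuration in $\mathcal G_0$ leaves it in $\mathcal G$.

**Part 4: cancellation.** Fix $i$ and put $\dot a=\partial a/\partial\sigma_i=\alpha e_i$. Define the commuting operators
$$U_{st}=\nabla_{x_s}'\nabla_{x_t},\qquad V_{st}=\nabla_{y_s}'(a\dot a'+\dot aa')\nabla_{y_t},\qquad Z_{st}=\nabla_{y_s}'B_\sigma\nabla_{y_t}.$$
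Fourier transformation shows that adding $C$ to the covariance of a Gaussian density applies $\exp(\nabla'C\nabla/2)$ to it, whenever the series converges in $L^1$. Part 5 verifies convergence for the series used here. By (14),
$$\frac{\partial\phi}{\partial\sigma_i}=\sum_t(b'\nabla_{x_t})(\dot a'\nabla_{y_t})\phi-\frac1\delta\sum_{s<t}\Xi_{st}V_{st}\phi,\qquad \nabla_b\phi=\sum_s\nabla_{x_s}(a'\nabla_{y_s})\phi .$$

Under the prior, Gaussian integration by parts in $b$ turns the first sum in $\partial\phi/\partial\sigma_i$ into
$$\frac1{16p}\Big(R_0+\sum_{s<t}U_{st}V_{st}\Big)\phi,\qquad R_0=\sum_tU_{tt}(a'\nabla_{y_t})(\dot a'\nabla_{y_t}).$$
For the second sum we use the identity $\mathbb E[m\,h(m)]=\mathbb Em\cdot\mathbb Eh(m+1)$, valid for a Poisson variable $m$. Raising $n_{stj}$ by one applies $\exp(\Delta z_jU_{st}-\Delta\operatorname{sgn}(\kappa_j)Z_{st})$ to $\phi$. The choice of $\mu$ then gives
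$$\frac{\partial\pi_\sigma}{\partial\sigma_i}=\frac1{16p}\,\mathbb E\Big[\chi\mathbf 1_{\mathcal G_0}\Big(R_0+\sum_{s<t}R_{st}\Big)\phi\Big]+\mathrm{err}. \tag{16}$$
In case (I), $R_{st}=U_{st}V_{st}$. In case (II),
$$R_{st}=V_{st}\Big[U_{st}-\frac1\Delta\sum_j\kappa_j\exp\big(\Delta z_jU_{st}-\Delta\operatorname{sgn}(\kappa_j)Z_{st}\big)\Big].$$

The error has two sources. One is the term containing $\nabla\chi$. The other is the replacement of $\mathbf 1_{\mathcal G}$, before or after one added jump, by $\mathbf 1_{\mathcal G_0}$. In all these terms the density is evaluated at a configuration in $\mathcal G$, so Lemma 4(i) bounds their total $L^1$ norm by a fixed power of $p$. They vanish unless $\chi\ne1$ or $\mathcal G_0$ fails. By (15) and the concentration of $\|b\|$, we have $\|\mathrm{err}\|_{L^1}=o(1)$ uniformly.

**Part 5: the remainder.** Every monomial of $R_{st}$ contains variables of date $s$, variables of date $t$, and no others. Different pairs therefore give orthogonal series. The $T$ terms of $R_0$ are also orthogonal, so $\|R_0\|_*\lesssim\alpha\sqrt{Tp}$. By (16) and Lemma 4(i),
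$$\Big\|\frac{\partial\pi_\sigma}{\partial\sigma_i}\Big\|_{L^1}\lesssim\alpha\sqrt{\frac Tp}+\frac Tp\max_{s<t}\|R_{st}\|_*+o(1). \tag{17}$$
In case (I), $\|R_{st}\|_*\lesssim\alpha\sqrt p$, so (17) is $O(c)+o(1)$.

In case (II), drop the subscripts and write
$$R=V\Big[U-\frac1\Delta\sum_j\kappa_je^{\Delta z_jU}\Big]+\frac1\Delta\sum_j\kappa_je^{\Delta z_jU}\,V\big(1-e^{-\Delta\operatorname{sgn}(\kappa_j)Z}\big).$$
By Lemma 5, the bracket contains only powers $U^m$ with $m>L$. For these powers, Lemma 4(ii) and $L\le p$ give
$$\frac{(\Delta L)^m\|U^m\|_*}{m!}\le(\Delta L)^m\Big(\frac{4e(p+m)}m\Big)^{m/2}\le(8e\,pL\Delta^2)^{m/2}\le4^{-m}.$$
Since $\|V\|_*\lesssim\alpha$ and $\Delta^{-1}\le30L\sqrt p$, the first term of $R$ has norm $O(\alpha\sqrt p\,L4^{-L})$.

For the second term, Lemma 4(iii) and $\Delta\le1/16$ give
$$\|V(1-e^{\pm\Delta Z})\|_*\lesssim\alpha\sum_{m\ge1}(m+1)(8\Delta)^m\lesssim\alpha\Delta .$$
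By Lemma 4(ii) and $L\le1+\log(e+p)$,
$$\|e^{\Delta z_jU}\|_*\le\exp(4p\Delta^2L^2)=\exp\frac{(2-q)L+1}{225}\lesssim p^{1-q/2}.$$
These two factors involve disjoint variables, so the second term has norm $O(\alpha p^{1-q/2})$. Hence (17) is at most a constant times
$$\alpha\sqrt{\frac Tp}+\frac{\alpha T}{\sqrt p}L4^{-L}+\frac{\alpha T}{p^{q/2}}+o(1).$$
By (8), $\alpha\lesssim cN^{-1}(1\wedge p^{q/2}/T)$. The first and third terms are therefore $O(c)$. So is the second, because $p^{(q-1)/2}/N\le e^{L/2}$.

In both cases, integrating over $\sigma_i\in[-1,1]$ shows that neighboring mixtures are within $L^1$ distance 1, for small $c$ and large $T$. Now (13) gives the second term of (7) in case (I) and the third in case (II). The models in Part 1 and case (I) are i.i.d., so the lower bound in Theorem 3 also follows. ∎

### A.6 Proof of Theorem 2(i)

We use the reduction in Section A.5. Its proof of the bound $1/T$ has $u_t=0$, so we may assume $p\ge\sqrt T$.

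Let $m=\lceil C_1T^{2/q}\rceil$ for a large constant $C_1$, and let $k=m+p-T+1$. Draw $S=m(GG')^{-1}$, where $G$ is a $T\times m$ standard Gaussian matrix. Independently draw $b\sim N(0,I_p/p)$. Given $(S,b)$, let the columns of $X$ and one further vector $\xi$ be independent $N(0,S)$, and put $f_t=b'x_t$.

Let $J=e_0e_1'+e_1e_0'$. The two hypotheses have loadings
$$a_\pm=a_0e_0\pm a_1e_1,\qquad a_0^2+a_1^2=\theta,\qquad a_0a_1=\frac p{4k},$$
and noise
$$\epsilon_t=\tfrac12\xi_t(e_0\mp e_1)+\epsilon_t^\circ .$$
Here the $\epsilon^\circ_t$ are i.i.d. $N(0,I\pm mJ/(4k))$ and independent of everything else.

We first check membership in the class. With probability tending to one, $\|b\|\in[0.9,1.1]$ and $\|S-I\|\lesssim\sqrt{T/m}$, by the standard bounds on Gaussian singular values. On this event,
$$\sum_{s\ne t}|S_{st}|^q\le T^{1-q/2}\|S-I\|^q\lesssim T/m^{q/2}\le C_1^{-1/2}.$$
Each $m/S_{tt}$ is $\chi^2_{m-T+1}$. So with probability tending to one, all the $S_{tt}$ lie within $O(\sqrt{\log T/T})$ of $m/(m-T+1)$. Both priors thus give mass at least $0.9$ to $\mathcal P_q^0$.

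Now integrate out $S$. By inverse Wishart conjugacy, the density of $\xi$ given $X$ is proportional to $\{1+\xi'(mI+XX')^{-1}\xi\}^{-(k+T)/2}$. Equivalently, there is a variable $\nu\sim\chi^2_k$, independent of $X$, such that $\xi$ is $N(0,(mI+XX')/\nu)$ given $(X,\nu)$.

Integrate out $b$ as well. Given $(X,\nu)$, the matrix $Y$ is then centered Gaussian with covariance
$$\frac{XX'}p\otimes a_\pm a_\pm'+\frac{mI+XX'}{4\nu}\otimes(e_0\mp e_1)(e_0\mp e_1)'+I\otimes\Big(I\pm\frac m{4k}J\Big).$$
Both covariances are at least $I/2$, and their difference is
$$\frac12\Big(\frac1k-\frac1\nu\Big)(mI+XX')\otimes J .$$

With probability at least $0.9$, we have $\|X\|^2\lesssim k$ and $|k/\nu-1|\lesssim k^{-1/2}$, with absolute constants. The difference then has Frobenius norm $O(\sqrt{T/k})=O(C_1^{-1/2})$. By Pinsker's inequality, the two mixtures are within total variation distance $0.2$ when $C_1$ is large.

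The two projectors are at Frobenius distance $2\sqrt2\,a_0a_1/\theta\asymp(1\wedge r)/N$. Le Cam's two-point argument completes the proof. ∎

## Appendix B. Proof of Lemmas

### B.1 Proof of Lemma 1

Write $Y'WY=A(F'WF)A'+R$, where
$$R=AF'W\mathcal E+\mathcal E'WFA'+\mathcal E'W\mathcal E .$$
Given $(X,F)$, each entry of $F'W\mathcal E$ is centered, with variance at most $M\|WF\|_F^2$. So (b) and (c) give $\mathbb E\|R\|^2\lesssim N^2g^2v$.

On the event in (a), the first matrix has the same column space as $A$, and its $K$-th eigenvalue is at least $cgN/K$. The Davis–Kahan theorem, in the form of Yu, Wang and Samworth (2015), gives $\|P_{\hat A}-P_A\|_F\lesssim\|R\|/(Ng)$. Off that event the loss is at most 1. ∎

### B.2 Proof of Lemma 2

Let $\Sigma_t=\mathbb Ex_tx_t'$ and $C=\mathbb Ex_sx_t'$. Let $\Omega$ be the covariance of $x=(x_s',x_t')'$, and let $J$ swap the two blocks, so that $x_s'x_t=x'Jx/2$. If $\nu_j$ are the eigenvalues of $\Omega^{1/2}J\Omega^{1/2}$, then $\psi_{st}=\prod_j(1-i\tau\nu_j)^{-1/2}$. Hence
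$$\log|\psi_{st}|=-\frac{\tau^2}2\big(\operatorname{tr}\Sigma_s\Sigma_t+\operatorname{tr}C^2\big)+O(p\tau^4)=\log D+O\Big(\frac{\omega^2}{\log T}+\omega^2\rho_{st}^2+\frac{\omega^4}p\Big).$$

The phase is $\vartheta_{st}=\frac12\sum_j\arctan(\tau\nu_j)$. It vanishes when $C=0$, because the spectrum is then symmetric. Since $\Sigma_s$ and $\Sigma_t$ are bounded below, setting $C=0$ changes $\Omega^{1/2}$ by $O(\rho_{st})$ in norm. Weyl's inequality gives $|\vartheta_{st}|\lesssim\tau p\rho_{st}$.

Finally, write $x=Hz$, $\zeta_s=h_s'z$ and $\zeta_t=h_t'z$, with $z$ standard normal. Then
$$\mathbb E\zeta_s\zeta_te^{i\tau x_s'x_t}=\psi_{st}\,h_s'(I-i\tau H'JH)^{-1}h_t=\psi_{st}\big[h_s'h_t+i\tau h_s'H'JHh_t+O(\tau^2)\big].$$
The coefficient of $i\tau$ equals
$$(\mathbb E\zeta_sx_s)'(\mathbb E\zeta_tx_t)+(\mathbb E\zeta_sx_t)'(\mathbb E\zeta_tx_s)=\|\Lambda\beta\|^2+O(1/\log T+\rho_{st}^2).\qquad∎$$

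### B.3 Proof of Lemma 3

Condition on $x_t$. The other variables remain Gaussian, with covariance at most $MI$. The squared Frobenius norm of the Jacobian of $G_t$ in those variables is at most
$$2\sum_{s\ne t}\big(\|x_s\|^2+p\zeta_s^2+\tau^2\zeta_s^2\|x_s\|^2\|x_t\|^2\big).$$
By (9), $G_t-\mathbb E(G_t\mid x_t)$ has squared $L^4$ norm $O((1+\omega^2)Tp)$.

Given $x_t$, let $(m_0,m)$ be the mean of $(\zeta_s,x_s)$, let $\Omega$ be the covariance of $x_s$, and let $h$ be its covariance with $\zeta_s$. The $s$-th term of $\mathbb E(G_t\mid x_t)$ is the real part of
$$\exp\big(i\tau x_t'm-\tau^2x_t'\Omega x_t/2\big)\big[h+(m_0+i\tau h'x_t)(m+i\tau\Omega x_t)\big].$$
In $L^{16}$, the variables $m_0$, $h'x_t$, $m$ and $x_t$ have norms $O(\rho_{st})$, $O(1)$, $O(\rho_{st}\sqrt p)$ and $O(\sqrt p)$. Since $\tau^2\sqrt p\le1$, the bracket has $L^8$ norm $O(1+\rho_{st}^2\sqrt p)$.

The exponential has $L^8$ norm $\det(I+8\tau^2\Sigma_t\Omega)^{-1/16}\le1$. Since $\|\Omega-\Sigma_s\|\lesssim\rho_{st}^2$, the expansion used in Section B.2 shows that this norm is $O(D)$ when $\rho_{st}\le1/\omega$. At most $M\omega^q\lesssim\sqrt p$ indices $s$ fail that condition. Summing over $s$ bounds the $L^4$ norm of $\mathbb E(G_t\mid x_t)$ by $O(DT+\sqrt p)$. ∎

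### B.4 Proof of Lemma 4

(i) Let $\phi_0$ be the $N(0,I/2)$ density. The functions $\partial^\gamma\phi_0/\phi_0$ are Hermite polynomials, orthogonal in $L^2(\phi_0)$, with squared norms $2^{|\gamma|}\gamma!$. So if $\|Q\|_*<\infty$, the series $Q(\partial)\phi_0$ converges in $L^1$, with norm at most $\|Q\|_*$. The density $\phi$ is the convolution of $\phi_0$ with a probability measure, and this operation does not increase $L^1$ norms.

(ii) We have $U^m=\sum_{|\gamma|=m}(m!/\gamma!)\xi^\gamma\eta^\gamma$. Each of its $\binom{p+m-1}m$ terms has squared norm $4^m(m!)^2$. The second claim is the binomial series.

(iii) Expand each $B_k$ by its singular value decomposition. The squared norm of a product of $m$ unit linear forms is $2^m$ times the permanent of their Gram matrix, and so is at most $2^mm!$. Apply this once in $\xi$ and once in $\eta$. ∎

### B.5 Proof of Lemma 5

This is a smoothed version of M. Riesz's interpolation formula. Let $h$ be a smooth odd function of period 4 with $h(u)=u$ on $[-1,1]$. Write $ih(u)=\sum_j\kappa_je^{i\pi ju/2}$. The coefficients are real, odd and rapidly decreasing.

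If $Q$ is a polynomial of degree at most $L$, then $t\mapsto Q(L\sin(t/L))$ is a linear combination of functions $e^{iut}$ with $|u|\le1$. For each of these, the $\kappa$-weighted sum of the values at $t=\pi j/2$ is $iu$, which is its derivative at zero. Hence $\sum_j\kappa_jQ(z_j)=Q'(0)$. ∎
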